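# On the Attainability of the Minimum Risk in Permutation Invariant Problems of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a permutation invariant problem, the least risk of a permutation invariant rule is that of an oracle who knows the parameters up to their order. We determine how closely a genuine rule can approach this bound when each of $n$ populations carries a growing number $d$ of parameters. The observations are $Y_i\sim\mathcal N(\theta_i,I_d)$ with $\theta_i\in[-A,A]^d$ and $A$ fixed and known, and the loss is squared error per coordinate. Let $d\to\infty$ and $(\log n)/d\to r$. If $r$ exceeds the Shannon capacity $C$ of the amplitude-constrained Gaussian channel, the minimax regret tends to zero. If $r<C$, it tends to the largest scalar Bayes risk among priors with mutual information at least $r$. The limit jumps at $C$, and we find its profile in the window $\log n=dC+O(\sqrt d)$. The empirical Bayes rule based on the nonparametric maximum likelihood estimator over the cube has its own threshold, which we identify and which is strictly larger than $C$. In contrast, the risks of the simple and permutation invariant oracles differ by $O(\sqrt{(\log d)/d})$, uniformly in $n$ and in the parameters.

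## 1 Introduction

Suppose a statistical problem concerns $n$ populations and is unchanged when they are relabeled. It is then natural to use a permutation invariant (PI) rule. For a wide class of such problems, Weinstein (2021) identifies the least risk a PI rule can have at a given parameter. It is the risk of the Bayes rule for the uniform prior on the rearrangements of that parameter.

Two properties make this bound useful in classical compound decision problems. The first is *equivalence*: the bound is asymptotically equal to the risk of a tractable simple oracle. The second is *attainability*: an empirical Bayes rule reaches it asymptotically, uniformly in the parameter. Weinstein extends equivalence to a selective estimation problem and asks how far attainability extends. His framework allows any sample space for a single population, but his asymptotic results keep that space fixed. Here we let it grow, and find where attainability ends and how much is lost beyond that point.

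### 1.1 Compound decision problems with vector parameters

Fix $A>0$. We observe independent vectors
$$Y_i\sim\mathcal N(\theta_i,I_d),\qquad \theta_i\in\Theta=[-A,A]^d,\qquad i=1,\dots,n. \tag{1}$$
Put $\ell(x,a)=\|x-a\|^2/d$. The risk of a rule $\delta$ is
$$R(\boldsymbol\theta,\delta)=\frac1n\sum_{i=1}^n\mathbb E_{\boldsymbol\theta}\,\ell(\theta_i,\delta_i(\boldsymbol Y)).$$
A rule is PI if $\delta(\boldsymbol Y_\tau)=\delta(\boldsymbol Y)_\tau$ for every $\tau\in S_n$. It is simple if $\delta_i(\boldsymbol Y)=t(Y_i)$ for one function $t$. Let $R_{PI}(\boldsymbol\theta)\le R_S(\boldsymbol\theta)$ be the least risks in the two classes. Both are Bayes risks in the postulated model
$$\tau\sim\text{uniform on }S_n,\qquad \tilde\theta_i=\theta_{\tau(i)},\qquad \tilde Y_i=\tilde\theta_i+W_i, \tag{2}$$
where the $W_i$ are standard normal, independent of each other and of $\tau$. The two oracle rules are $\mathbb E[\tilde\theta_i\mid\tilde{\boldsymbol Y}]$ and $\mathbb E[\tilde\theta_i\mid\tilde Y_i]$, respectively (Greenshtein and Ritov, 2009; Weinstein, 2021).

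Attainability is measured by the minimax regret
$$\operatorname{Reg}(n,d)=\inf_\delta\sup_{\boldsymbol\theta\in\Theta^n}\{R(\boldsymbol\theta,\delta)-R_{PI}(\boldsymbol\theta)\}.$$
The infimum is over all rules, possibly randomized. Averaging a rule over permutations and over its randomization does not increase its worst-case regret, so nonrandomized PI rules give the same value.

For fixed $d$ much is known. Equivalence goes back to Hannan and Robbins (1955). Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) prove it under bounds on likelihood ratios between populations, and in (1) these grow exponentially with $d$. Liang and Han (2025) give much sharper comparisons of the two oracles for scalar normal and Poisson means.

Attainability, the goal set by Robbins (1951), is usually obtained from the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). See Jiang and Zhang (2009) for $d=1$, Saha and Guntuboyina (2020) for general $d$, and Polyanskiy and Wu (2021) for scalar lower bounds. The multivariate rates have the form $n^{-1}(\log n)^{O(d)}$, as do the minimax rates of Liu (2026) for estimating the score of a light-tailed Gaussian mixture. They do not describe what happens when $d$ is of order $\log n$.

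### 1.2 Contributions

Let $M(G)$ and $I(G)$ be the Bayes risk and the mutual information in the scalar normal problem with prior $G$ on $[-A,A]$, and let $C=\max_G I(G)$. Suppose that $d\to\infty$ in (1) and $(\log n)/d\to r$. Our main result, Theorem 2, shows that
$$\operatorname{Reg}(n,d)\longrightarrow\begin{cases}\max\{M(G):I(G)\ge r\},&r<C,\\ 0,&r>C,\end{cases}$$
and gives the limit within the critical window. The lower bound applies to every rule, and one rule attains it for all $r$.

Theorem 3 shows that the plug-in rule based on the NPMLE over $\Theta$ attains the oracle risk above a second threshold $C_{KW}>C$ and fails below it. The standard rule therefore needs a strictly higher power of $e^d$ populations than the best rule does.

Equivalence, on the other hand, improves with the dimension. Theorem 1 bounds $R_S-R_{PI}$ by $100\sqrt{(\log d)/d}$ for every $n$ and every $d\ge2$, with no condition on the means. Finally, $C$ remains the threshold for selective estimation whenever a PI selection rule retains at least a fixed fraction of the populations.

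The closest earlier result we know is that of Romanov, Bendory and Ordentlich (2022). They show that the sample complexity of learning the centers of a Gaussian mixture, with centers drawn at random on a sphere, changes at channel capacity. Their target is the set of centers and their criterion is Bayesian. Ours is the regret of denoising at the worst configuration.

We borrow several ideas from information theory. Our lower bound is Shannon's random coding argument, and the jump in the estimation error of a random code is familiar (Merhav, Guo and Shamai, 2010). The normal profile is that of channel dispersion (Polyanskiy, Poor and Verdú, 2010). The upper bound combines a form of soft covering (Han and Verdú, 1993) with Gaussian data splitting (Tian and Taylor, 2018; Leiner et al., 2025).

### 1.3 Organization

Section 2 collects notation and two lemmas. Section 3 proves equivalence, and Section 4 computes the minimax regret. Section 5 treats the NPMLE, with the proof deferred to the Appendix. Section 6 considers selective estimation, and Section 7 is a discussion.

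## 2 The scalar problem and some preliminaries

Throughout, $d\ge2$, logarithms are natural, and $K$ denotes a constant depending only on $A$. We write $\phi$ for the standard normal density and $W$ for a standard normal vector, in any dimension. For a compactly supported prior $\mu$, let
$$f_\mu(y)=\int\phi(y-x)\,\mu(dx),\qquad t_\mu(y)=\frac{\int x\,\phi(y-x)\,\mu(dx)}{f_\mu(y)},$$
and let $v_\mu(y)$ be the trace of the posterior covariance. Differentiation gives
$$\nabla\log f_\mu(y)=t_\mu(y)-y,\qquad \Delta\log f_\mu(y)=v_\mu(y)-d. \tag{3}$$
Let $\Pi$ clip every coordinate to $[-A,A]$.

For a distribution $G$ on $[-A,A]$, the symbols $f_G,t_G$ refer to the prior with i.i.d. coordinates from $G$. Put
$$\imath_G(x,y)=\log\{\phi(y-x)/f_G(y)\},$$
which is a sum over coordinates. In dimension one, with $X\sim G$ and $Y=X+W$, define
$$M(G)=\mathbb E(X-t_G(Y))^2,\qquad I(G)=\mathbb E\,\imath_G(X,Y),\qquad J(G)=\mathbb E\,\imath_G(\Pi Y,Y).$$
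In dimension one, $t_G(y)$ and $\imath_G(x,y)$ are jointly continuous in $(G,x,y)$ under weak convergence of $G$, and $|\imath_G(x,y)|\le2A|y|+A^2/2$ for $|x|\le A$. Hence $M$, $I$ and $J$ are continuous on the compact set of priors.

By Smith (1971), the concave functional $I$ has a unique maximizer $G^*$, and
$$\mathbb E\,\imath_{G^*}(x,x+W)\le C\quad\text{for }|x|\le A,\quad\text{with equality on the support of }G^*. \tag{4}$$
Let $V=\operatorname{Var}\imath_{G^*}(X,Y)$ under $G^*$. Since $G^*$ is nondegenerate, $V>0$ and $M(G^*)>0$. By (4), we also have
$$V=\int\operatorname{Var}\imath_{G^*}(x,x+W)\,G^*(dx).$$

Fix a dense sequence of priors $G_1=G^*,G_2,\dots$. In dimension $d$, put
$$\ell_0(x,y)=\min_{j\le d}\ell(x,t_{G_j}(y)),\qquad \imath_0(x,y)=\min_{j\le d}\imath_{G_j}(x,y),\qquad q=\frac1d\sum_{j\le d}f_{G_j}.$$
Since $q\ge f_{G_j}/d$ for each $j\le d$,
$$\imath_0(x,y)\ge\log\{\phi(y-x)/q(y)\}-\log d. \tag{5}$$

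**Lemma 1.** *Let $x=x^{(d)}\in\Theta$, and suppose the empirical distribution of its coordinates tends to $G$ as $d\to\infty$. Then, for $Y=x+W$,*
$$\ell_0(x,Y)\le M(G)+o_P(1),\qquad \frac{\imath_0(x,Y)}d\le I(G)+o_P(1),\qquad \frac{\imath_0(\Pi Y,Y)}d\le J(G)+o_P(1).$$

*Proof.* Replace each minimum by its $j$th term, for a fixed $j$. Each quantity is then an average of $d$ independent terms of bounded variance, whose means are continuous functions of the coordinates of $x$. The three averages converge in probability to the expectations under $G$ of $(X-t_{G_j}(Y))^2$, $\imath_{G_j}(X,Y)$ and $\imath_{G_j}(\Pi Y,Y)$. Now take $G_j$ close to $G$. ∎

Fix a grid $\Lambda\subset\Theta$ with $\log|\Lambda|\le Kd\log d$ such that each $x\in\Theta$ has a point $\bar x\in\Lambda$ within distance $d^{-2}$. Then
$$|\phi(y-x)/\phi(y-\bar x)-1|\le K/d\qquad\text{whenever }\|y\|\le d. \tag{6}$$

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent. Suppose that $0\le h_x\le B$ and $\sum_i\mathbb Eh_x(Y_i)\le m$ for all $x\in\Lambda$. Then*
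$$\mathbb E\max_{x\in\Lambda}\sum_ih_x(Y_i)\le B\log|\Lambda|+2m.$$

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\exp\{\sum_ih_x(Y_i)/B\}\le e^{2m/B}$. Sum over $x$ and apply Jensen's inequality. ∎

## 3 Asymptotic equivalence

The following bound does not require bounded means.

**Theorem 1.** *For all $n\ge1$, $d\ge2$ and $\theta_1,\dots,\theta_n\in\mathbb R^d$,*
$$0\le R_S(\boldsymbol\theta)-R_{PI}(\boldsymbol\theta)\le100\sqrt{\frac{\log d}{d}}.$$

The proof expresses the gap as a covariance, a form of the relation between information and estimation error of Guo, Shamai and Verdú (2005). Entropy comparisons related to (8) below appear in Han et al. (2025) and Liang and Han (2025).

*Proof.* Work under (2) and drop the tildes. Let $U=\tau(1)$, and let $\pi_j=\mathbb P(U=j\mid\boldsymbol Y_{-1})$. Put $\mu=n^{-1}\sum_j\delta_{\theta_j}$ and $\nu=\sum_j\pi_j\delta_{\theta_j}$. The two oracles estimate $\theta_U$ by $t_\mu(Y_1)$ and $t_\nu(Y_1)$. Thus
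$$D:=d(R_S-R_{PI})=\mathbb E[v_\mu(Y_1)-v_\nu(Y_1)]=\mathbb E\|t_\mu(Y_1)-t_\nu(Y_1)\|^2.$$

Let $\lambda$ be the log ratio of the two posterior probabilities of the true index:
$$\lambda=\log\frac{\pi_U\,\phi(Y_1-\theta_U)/f_\nu(Y_1)}{n^{-1}\phi(Y_1-\theta_U)/f_\mu(Y_1)}=\log(n\pi_U)+\log\frac{f_\mu(Y_1)}{f_\nu(Y_1)}.$$
The vector $W_1$ is independent of $(U,\boldsymbol Y_{-1})$. By (3), as a function of $W_1$, $\lambda$ has gradient $t_\mu-t_\nu$ and Laplacian $v_\mu-v_\nu$.

Put $\xi=\|W_1\|^2-d$ and $\bar\lambda=\mathbb E[\lambda\mid U,\boldsymbol Y_{-1}]$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$D=\mathbb E[(\lambda-\bar\lambda)\xi],\qquad \mathbb E(\lambda-\bar\lambda)^2\le D. \tag{7}$$

Next we bound the first moment of $\lambda$. Write $H$ for entropy and $\mathcal I$ for mutual information. The observations are conditionally independent given $\tau$, with $Y_i$ depending only on $\tau(i)$, so $\mathcal I(\tau;\boldsymbol Y)\le\sum_i\mathcal I(\tau(i);Y_i)$. By exchangeability and subadditivity of entropy,
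$$nH(U\mid Y_1)\le n\log n-\mathcal I(\tau;\boldsymbol Y),\qquad nH(U\mid\boldsymbol Y)\ge H(\tau\mid\boldsymbol Y)=\log n!-\mathcal I(\tau;\boldsymbol Y).$$
Therefore
$$\mathbb E\lambda=H(U\mid Y_1)-H(U\mid\boldsymbol Y)\le\frac1n\log\frac{n^n}{n!}\le1. \tag{8}$$
Conditioning on $\boldsymbol Y$ shows that $\mathbb Ee^{-\lambda}=1$, so the negative part of $\lambda$ has mean at most one. Hence $\mathbb E|\lambda|\le3$ and $\mathbb E|\lambda-\bar\lambda|\le6$.

For $a>0$, let $b=\mathbb E[\xi^2\mathbb 1\{|\xi|>a\}]$. From (7) we get $D\le6a+\sqrt{Db}$, and so $D\le12a+b$.

Take $a=7\sqrt{d\log d}$. The inequality $\mathbb P(|\xi|>2\sqrt{du}+2u)\le2e^{-u}$ of Laurent and Massart (2000), with $u=2\log d$, gives $\mathbb P(|\xi|>a)\le2d^{-2}$. Since $\mathbb E\xi^4=12d(d+4)\le36d^2$, the Cauchy–Schwarz inequality gives $b\le6\sqrt2$. It follows that $D\le100\sqrt{d\log d}$. ∎

## 4 An explicit form of the minimax regret

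For $0\le r\le C$, define
$$\rho(r)=\max\{M(G):I(G)\ge r\}.$$
This function is nonincreasing. The value $\rho(0)$ is the minimax risk for a bounded normal mean, and $\rho(C)=M(G^*)>0$.

**Theorem 2.** *In model (1), let $A$ be fixed, $d\to\infty$ and $(\log n)/d\to r\in[0,\infty]$.*

*(a) If $r<C$, then $\operatorname{Reg}(n,d)\to\rho(r)$.*

*(b) If $r>C$, then $\operatorname{Reg}(n,d)\to0$.*

*(c) If $r=C$ and $(\log n-dC)/\sqrt{dV}\to z\in[-\infty,\infty]$, then $\operatorname{Reg}(n,d)\to M(G^*)\,\Phi(-z)$, where $\Phi$ is the standard normal distribution function.*

*In each case the rule $\hat\delta$ of Section 4.2, which depends only on $(n,d,A)$, attains the limit.*

For example, when $A=1$ the symmetric prior on $\pm1$ maximizes both $M$ (Casella and Strawderman, 1981) and $I$ (Raginsky, 2008). Numerically, $C\approx0.337$ and $M(G^*)\approx0.450$. Below capacity the minimax regret then tends to the full minimax risk, and above capacity it tends to zero.

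### 4.1 The lower bound

**Proposition 1.** *For any $G$, let $X$ have $d$ i.i.d. coordinates from $G$, and let $Y=X+W$. Then*
$$\operatorname{Reg}(n,d)\ge\mathbb E\big[\ell(X,t_G(Y))\,\mathbb 1\{\imath_G(X,Y)>\log(nd)\}\big]-4A^2/d.$$

*Proof.* Draw all $nd$ entries of $\boldsymbol\theta$ independently from $G$. Every rule then has average risk at least $M(G)=\mathbb E\,\ell(X,t_G(Y))$.

Given $\boldsymbol\theta$, consider the following simple rule. It returns $\theta_j$ if $j$ is the only index with $\imath_G(\theta_j,y)>\log(nd)$, and returns $t_G(y)$ otherwise. For $j\ne i$, the vector $\theta_j$ is independent of $Y_i$, so $\mathbb E\exp\{\imath_G(\theta_j,Y_i)\}=1$. By Markov's inequality, the probability that some $j\ne i$ passes the test at $Y_i$ is at most $1/d$. Hence
$$\mathbb ER_{PI}(\boldsymbol\theta)\le\mathbb ER_S(\boldsymbol\theta)\le\mathbb E\big[\ell(X,t_G(Y))\,\mathbb 1\{\imath_G(X,Y)\le\log(nd)\}\big]+4A^2/d. \tag{9}$$
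Subtracting proves the claim. ∎

### 4.2 A rule that attains the bound

Put $\gamma=d^{-1/3}$, and generate independent standard normal vectors $Z_i$. Set
$$Y_i'=Y_i+\gamma Z_i,\qquad Y_i''=Y_i-Z_i/\gamma.$$
The arrays $\boldsymbol Y'$ and $\boldsymbol Y''$ are independent, both with mean $\boldsymbol\theta$.

Let $N=\lfloor n/d^2\rfloor$. For a list $S$ of points, let $t_S$ be the posterior mean under its empirical distribution, with $t_S=0$ for the empty list. Call an array $(a_1,\dots,a_n)$ a *candidate* if, for some $S\in\Lambda^N$,
$$a_i\in\{t_S(Y_i'),\,t_{G_1}(Y_i'),\dots,t_{G_d}(Y_i')\}\qquad\text{for every }i.$$
The rule $\hat\delta$ returns the candidate closest to $\boldsymbol Y''$ in Euclidean distance.

Thus $\hat\delta$ fits one prior with $N$ atoms to all the populations, and lets each population use a scalar Bayes rule instead if that fits better. The choice of $\gamma$ meets two needs. Each $Y_i'$ has almost the law of $Y_i$, and $Y_i''$ is still accurate enough to compare $d+1$ estimates of $\theta_i$.

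**Proposition 2.** *For all $n\ge1$, $d\ge2$ and $\boldsymbol\theta\in\Theta^n$,*
$$R(\boldsymbol\theta,\hat\delta)-R_S(\boldsymbol\theta)\le\sup_{x\in\Theta}\mathbb E\big[\ell_0(x,x+W)\,\mathbb 1\{\imath_0(x,x+W)>\log(n/d^4)\}\big]+Kd^{-1/6}\sqrt{\log d}.$$

*Proof.* **Step 1: choosing a candidate.** Condition on $\boldsymbol Y'$, and let $\boldsymbol b$ be the candidate closest to $\boldsymbol\theta$. The definition of $\hat\delta$ gives
$$\|\hat\delta-\boldsymbol\theta\|^2\le\|\boldsymbol b-\boldsymbol\theta\|^2+2\langle\hat\delta-\boldsymbol b,\boldsymbol Y''-\boldsymbol\theta\rangle.$$
There are at most $|\Lambda|^N(d+1)^n\le e^{Kn\log d}$ candidates, each of norm at most $A\sqrt{nd}$. The entries of $\boldsymbol Y''-\boldsymbol\theta$ are independent centered normals of variance $1+\gamma^{-2}$. By the bound on the expected maximum of finitely many normal variables, the last term has mean at most $K\gamma^{-1}n\sqrt{d\log d}$.

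Write $m_S(x,y)=\min\{\ell(x,t_S(y)),\ell_0(x,y)\}$. Dividing by $nd$, we obtain
$$R(\boldsymbol\theta,\hat\delta)\le\min_{S\in\Lambda^N}\frac1n\sum_i\mathbb E\,m_S(\theta_i,Y_i')+Kd^{-1/6}\sqrt{\log d}. \tag{10}$$

**Step 2: removing the extra noise.** The Kullback–Leibler divergence of the law of $Y_i'$ from $\mathcal N(\bar\theta_i,I_d)$ is at most $d\gamma^4/4+d^{-4}/2$. By Pinsker's inequality, their total variation distance is at most $Kd^{-1/6}$.

Now $0\le m_S\le4A^2$, and replacing $x$ by $\bar x$ changes $m_S$ by at most $Kd^{-2}$. We may therefore replace $(\theta_i,Y_i')$ in (10) by $(\bar\theta_i,\bar\theta_i+W)$ at a cost of $Kd^{-1/6}$. The same comparison, applied to the simple oracle for $\boldsymbol\theta$, gives $R_S(\bar{\boldsymbol\theta})\le R_S(\boldsymbol\theta)+Kd^{-2}$.

**Step 3: a random list.** Draw $X_0,\dots,X_N$ independently from the empirical distribution of the $\bar\theta_i$. Put
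$$Y=X_0+W,\qquad S=(X_1,\dots,X_N),\qquad S^+=(X_0,\dots,X_N).$$
After Step 2, the minimum in (10) is at most $\mathbb E\,m_S(X_0,Y)$.

Given $S^+$ up to order, $X_0$ is a uniform draw from that list. This has two consequences. First, $t_{S^+}(Y)$ is the posterior mean of $X_0$ given both $Y$ and the unordered list. Additional information cannot increase the Bayes risk, so
$$\mathbb E\,\ell(X_0,t_{S^+}(Y))\le R_S(\bar{\boldsymbol\theta}). \tag{11}$$
Second, the conditional density of $Y$ given the unordered list is
$$f^+(y)=\frac1{N+1}\sum_{k=0}^N\phi(y-X_k).$$

Let $\omega=\phi(Y-X_0)/\{(N+1)f^+(Y)\}$ be the weight of the true point. Then $X_0-t_{S^+}(Y)=(1-\omega)(X_0-t_S(Y))$, and hence
$$\ell(X_0,t_S(Y))\le\ell(X_0,t_{S^+}(Y))+8A^2\omega. \tag{12}$$
For the event $F=\{\phi(Y-X_0)\le(N+1)q(Y)/d\}$, we have
$$\mathbb E[\omega\mathbb 1_F]\le\frac1d\,\mathbb E\frac{q(Y)}{f^+(Y)}=\frac1d. \tag{13}$$

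Bound $m_S$ by (12) on $F$ and by $\ell_0$ on $F^c$. Then (11) and (13) yield
$$\mathbb E\,m_S(X_0,Y)\le R_S(\bar{\boldsymbol\theta})+8A^2/d+\mathbb E[\ell_0(X_0,Y)\mathbb 1_{F^c}].$$
Finally, $N+1\ge n/d^2$, so (5) shows that $\imath_0(X_0,Y)>\log(n/d^4)$ on $F^c$. ∎

### 4.3 Proof of Theorem 2

*Lower bounds.* If $I(G)>r$, the law of large numbers shows that the bound in Proposition 1 tends to $M(G)$. Suppose $r<C$. By concavity, any prior with $I(G)\ge r$ satisfies the strict inequality after it is mixed with an arbitrarily small amount of $G^*$. Continuity of $M$ then gives the lower bound $\rho(r)$ in (a).

For (c), take $G=G^*$. The loss in Proposition 1 is bounded and tends to $M(G^*)$ in probability. By the central limit theorem, the probability of the event tends to $\Phi(-z)$. In (b), the regret is nonnegative.

*Upper bounds.* By Theorem 1, it suffices to bound the supremum in Proposition 2. Choose $x=x^{(d)}$ within $1/d$ of the supremum. Pass to a subsequence along which the limit superior is attained and the empirical distribution of the coordinates of $x$ converges to some $G$.

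If $I(G)<r$, Lemma 1 shows that the probability of the event, and hence the expectation, tends to zero. This proves (b). If $I(G)\ge r$, the same lemma bounds the limit by $M(G)\le\rho(r)$. This proves (a).

In (c), the only remaining case is $I(G)=C$, that is, $G=G^*$. Here $\imath_0\le\imath_{G^*}$, and $\imath_{G^*}(x,x+W)$ is a sum of $d$ independent terms with uniformly bounded third absolute moments. Its mean is at most $dC$ by (4), and its variance is $d(V+o(1))$. By Lyapunov's theorem, the probability of the event is at most $\Phi(-z)+o(1)$. Since $\ell_0$ is bounded and is at most $M(G^*)+o_P(1)$, the claim follows. ∎

## 5 The plug-in maximum likelihood rule

Let $\hat\mu$ be any measurable choice of a maximizer of $\prod_if_\mu(Y_i)$ over probability measures on $\Theta$. The Kiefer–Wolfowitz rule is $\delta_i^{KW}=t_{\hat\mu}(Y_i)$. Put
$$C_{KW}=\max_GJ(G).$$
In dimension one, $|Y-\Pi Y|\le|W|$, with strict inequality on an event of positive probability. Therefore
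$$J(G)=I(G)+\tfrac12\big\{1-\mathbb E(Y-\Pi Y)^2\big\}>I(G),$$
and $C_{KW}>C$ for every $A$.

**Theorem 3.** *In model (1), let $A$ be fixed, $d\to\infty$ and $(\log n)/d\to r\in[0,\infty]$.*

*(a) If $r>C_{KW}$, then $\sup_{\boldsymbol\theta}\{R(\boldsymbol\theta,\delta^{KW})-R_{PI}(\boldsymbol\theta)\}\to0$.*

*(b) If $r<C_{KW}$, take any $G$ with $J(G)>r$. When the entries of $\boldsymbol\theta$ are i.i.d. from $G$,*
$$\frac1n\sum_i\mathbb E\,\ell(\delta_i^{KW},\Pi Y_i)\to0.$$
*Consequently, with $X\sim G$ and $Y=X+W$ scalar,*
$$\liminf\ \sup_{\boldsymbol\theta}\{R(\boldsymbol\theta,\delta^{KW})-R_{PI}(\boldsymbol\theta)\}\ge\mathbb E(\Pi Y-X)^2-M(G)>0.$$

For the parameters in (b), the rule asymptotically does nothing but clip the data. The NPMLE is free to place an atom at every clipped observation, and the term $J-I$ is the log likelihood it gains per coordinate by using $\Pi Y$ in place of the true mean.

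For $C<r<C_{KW}$, the oracle risk is thus uniformly attainable, but not by $\delta^{KW}$. When $A=1$ we have $C_{KW}\ge J(G^*)\approx0.584$. On the exponential scale, about $1.40^d$ populations suffice for the best rule, whereas the plug-in rule needs at least $1.79^d$.

## 6 Estimation for selected populations

Following Weinstein (2021), let $s(\boldsymbol Y)\in\{0,1\}^n$ be a PI selection rule, and consider the loss
$$\sum_iw_i(\boldsymbol Y)\,\ell(\theta_i,a_i),\qquad w_i=s_i\Big/\sum_js_j.$$
He shows that the oracle PI rule is still the posterior mean under (2). Let $\operatorname{Reg}_s(n,d)$ denote the minimax regret for this loss.

**Corollary 1.** *In the setting of Theorem 2, suppose that $s$ always selects at least $\eta n$ populations, for a fixed $\eta>0$. If $r>C$, then $\operatorname{Reg}_s(n,d)\to0$. If $r<C$, then $\liminf\operatorname{Reg}_s(n,d)\ge\rho(r)$.*

*Proof.* The excess selective risk of a PI rule $\delta$ equals $\mathbb E\sum_iw_i\,\ell(\delta_i,\delta^*_{PI,i})$ under (2), where $\delta^*_{PI}$ is the oracle rule. Since $w_i\le1/(\eta n)$, this is at most $\eta^{-1}\{R(\boldsymbol\theta,\delta)-R_{PI}(\boldsymbol\theta)\}$. Hence $\operatorname{Reg}_s\le\eta^{-1}\operatorname{Reg}$, which gives the first claim.

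For the second, draw the entries of $\boldsymbol\theta$ independently from a prior with $I(G)>r$. By (9), the average selective risk of the oracle is at most $\eta^{-1}\mathbb ER_{PI}\to0$. Let $V_i$ be the average of the $d$ posterior variances in population $i$. Every rule has average selective risk at least
$$\mathbb E\sum_iw_iV_i\ge M(G)-\eta^{-1}\mathbb E|V_1-M(G)|\longrightarrow M(G).$$
Take the supremum over $G$ as in Section 4.3. ∎

## 7 Discussion

Equivalence and attainability hold together in classical compound decision problems, but they separate as the dimension grows. In the bounded normal model, the simple oracle remains a good approximation to the PI bound whatever the number of populations. The bound itself is uniformly attainable above channel capacity and not below it. The usual empirical Bayes construction stops working strictly earlier.

Several questions remain. The rule $\hat\delta$ requires an exhaustive search over $\Lambda^N$, and we do not know whether a rule running in time polynomial in $n$ reaches capacity. Theorem 3 does not treat $r=C_{KW}$, and below that threshold it gives only a lower bound on the regret. We do not claim that the rate in Theorem 1 is sharp. Corollary 1 does not cover the selection of a single population, where the selected observation is atypical and a different threshold may apply.

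## Appendix: Proof of Theorem 3

Write $\hat f=f_{\hat\mu}$ and $\bar\phi(y)=\phi(y-\Pi y)=\max_{x\in\Theta}\phi(y-x)$. Differentiating the log likelihood at $\hat\mu$ in the direction of a point mass gives
$$\frac1n\sum_i\frac{\phi(Y_i-x)}{\hat f(Y_i)}\le1\qquad\text{for all }x\in\Theta. \tag{14}$$

### A.1 Proof of (b)

Taking $x=\Pi Y_i$ in (14) shows that $\hat f(Y_i)\ge\bar\phi(Y_i)/n$. The fitted posterior $p_i$ of population $i$ therefore satisfies
$$p_i(dx)\le n\,\frac{\phi(Y_i-x)}{\bar\phi(Y_i)}\,\hat\mu(dx). \tag{15}$$

Fix $0<\epsilon<J(G)-r$, and put
$$\mathcal E=\{y:\|y\|\le d,\ \bar\phi(y)\ge ne^{\epsilon d}f_G(y)\},\qquad h_x(y)=\mathbb 1_{\mathcal E}(y)\min\Big\{\frac{\phi(y-x)}{\bar\phi(y)},e^{-\epsilon d}\Big\}.$$
The $Y_i$ are i.i.d. with density $f_G$, and the law of large numbers gives $\mathbb P(Y_1\in\mathcal E)\to1$.

Since $\Theta$ is convex, $\|y-x\|^2\ge\|y-\Pi y\|^2+\|x-\Pi y\|^2$ for $x\in\Theta$. Thus $\ell(x,\Pi y)>2\epsilon$ implies $\phi(y-x)/\bar\phi(y)\le e^{-\epsilon d}$. By (15) and (6),
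$$\frac1n\sum_i\mathbb 1_{\mathcal E}(Y_i)\,p_i\{x:\ell(x,\Pi Y_i)>2\epsilon\}\le\sup_{x\in\Theta}\sum_ih_x(Y_i)\le K\max_{x\in\Lambda}\sum_ih_x(Y_i).$$
We have $h_x\le e^{-\epsilon d}$ and
$$\sum_i\mathbb Eh_x(Y_i)\le n\int_{\mathcal E}\phi(y-x)\frac{f_G(y)}{\bar\phi(y)}\,dy\le e^{-\epsilon d}.$$
By Lemma 2, the expected maximum is at most $Ke^{-\epsilon d}d\log d\to0$.

The estimate $\delta_i^{KW}$ is the mean of $p_i$, so Jensen's inequality gives
$$\limsup\frac1n\sum_i\mathbb E\,\ell(\delta_i^{KW},\Pi Y_i)\le2\epsilon.$$
Letting $\epsilon\downarrow0$ proves the first assertion.

The average risk of $\delta^{KW}$ therefore tends to $\mathbb E(\Pi Y-X)^2$. The average of $R_{PI}$ is at most $M(G)$, because $t_G$ defines a PI rule. The difference of these two numbers is $\mathbb E(\Pi Y-t_G(Y))^2$. It is positive because $t_G$ is real analytic and $\Pi$ is not. ∎

### A.2 Proof of (a)

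Let $f$ and $t=(t_1,\dots,t_d)$ be the marginal density and the posterior mean under the empirical distribution of the $\theta_i$. Then $t$ is the simple oracle. Write $P_nh=n^{-1}\sum_ih(Y_i)$, so that $\mathbb EP_nh=\int hf$ for fixed $h$. All limits below are uniform in $\boldsymbol\theta$ and in the coordinate $k$.

**Step 1: a typical set.** Put $B=n/d^4$ and
$$\mathcal E=\{y:\|y\|\le d,\ \bar\phi(y)\le Bf(y)\}.$$
We claim that $\int_{\mathcal E^c}f\to0$.

By Markov's inequality, the sets $\{\|y\|>d\}$ and $\{q>df\}$ each have $f$-probability at most $K/d$. On the rest of $\mathcal E^c$ we have $\bar\phi>Bq/d$. There (5) gives $\imath_0(\Pi y,y)>\log(n/d^6)$.

Since $J(G)\le C_{KW}<r$ for every $G$, Lemma 1 shows that this last event has vanishing probability under $\mathcal N(x,I_d)$. The convergence is uniform in $x\in\Theta$, by the subsequence argument of Section 4.3. The density $f$ is an average of such laws, so the claim follows.

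**Step 2: a uniform law of large numbers.** Let $b(x,y)$ be either $1$ or $x_k-t_k(y)$, and put
$$u_\mu(y)=\frac1{f(y)}\int b(x,y)\,\phi(y-x)\,\mu(dx).$$
We show that, for any fixed bounded Lipschitz function $\psi$,
$$\mathbb E\sup_\mu\Big|P_n\psi(u_\mu)-\int\psi(u_\mu)f\Big|\to0, \tag{16}$$
where the supremum is over probability measures on $\Theta$.

By Step 1, we may replace $u_\mu$ by $u_\mu\mathbb 1_{\mathcal E}$. Let $h_x(y)=\mathbb 1_{\mathcal E}(y)\phi(y-x)/f(y)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the resulting expectation by a constant depending on $\psi$ times
$$\mathbb E\sup_{x\in\Theta}\Big|\frac1n\sum_i\varepsilon_i\,b(x,Y_i)\,h_x(Y_i)\Big|, \tag{17}$$
where the $\varepsilon_i$ are independent random signs. We have used that the Rademacher sum is linear in $\mu$, so its supremum may be taken over point masses.

Now $0\le h_x\le B$ and $\sum_i\mathbb Eh_x(Y_i)\le n$. Lemma 2 gives $\mathbb E\max_{x\in\Lambda}P_nh_x\le K$. By (6), restricting the supremum in (17) to $\Lambda$ therefore costs at most $K/d$.

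Conditionally on the data, the maximum over $\Lambda$ has mean at most
$$K\Big\{\frac{\log(2|\Lambda|)}n\max_{x\in\Lambda}P_nh_x^2\Big\}^{1/2}\le K\Big\{\frac{B\log(2|\Lambda|)}n\max_{x\in\Lambda}P_nh_x\Big\}^{1/2}.$$
The expectation of the right side is at most $K/d$. This proves (16).

**Step 3: the fitted density.** We use the inequality for convex models that goes back to Pfanzagl (1988). Let $u=\hat f/f$. Averaging (14) over $x=\theta_1,\dots,\theta_n$ gives $P_n(1/u)\le1$. By Jensen's inequality,
$$P_n\frac{u-1}{u+1}=P_n\frac2{1+1/u}-1\ge0.$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\int\frac{u-1}{u+1}\,f=-\frac12\int\frac{(\hat f-f)^2}{\hat f+f}\le-\frac14\|\hat f-f\|_1^2.$$
The function $(u-1)/(u+1)$ is bounded and Lipschitz on $[0,\infty)$. Hence (16), with $b=1$, shows that $\mathbb E\|\hat f-f\|_1^2\to0$.

**Step 4: the fitted posterior mean.** Write $\hat t=t_{\hat\mu}$ and $v=u(\hat t_k-t_k)$. This is $u_{\hat\mu}$ for $b=x_k-t_k(y)$. Considering the cases $u\ge1/2$ and $u<1/2$ separately gives
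$$|\hat t_k-t_k|\le2\min\{|v|,A\}+4A(1-u)_+.$$
Applying (16) to both terms, we obtain
$$\mathbb EP_n|\hat t_k-t_k|\le2\,\mathbb E\int|v|f+4A\,\mathbb E\|\hat f-f\|_1+o(1). \tag{18}$$

Put $g=\hat f-f$. By (3), $vf=\partial_kg+(y_k-t_k)g$. The Cauchy–Schwarz inequality gives $\|(y_k-t_k)g\|_1\le K\|g\|_1^{1/2}$.

Both densities are normal mixtures, so $\|\partial_k^2g\|_1\le4$. Taylor's formula then gives $\|\partial_kg\|_1\le2\|g\|_1/a+2a$ for every $a>0$, and hence $\|\partial_kg\|_1\le4\|g\|_1^{1/2}$. Thus $\int|v|f\le K\|g\|_1^{1/2}$.

By Step 3, the right side of (18) tends to zero. Averaging over $k$, and using that both rules take values in $\Theta$, we get $R(\boldsymbol\theta,\delta^{KW})-R_S(\boldsymbol\theta)\to0$. Theorem 1 completes the proof. ∎
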